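# The Necessity of Forcing Functions for Stable Convergence of Closed, Scale-Invariant Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Forcing functions give a standard sufficient condition for the convergence of a minimization algorithm. We prove a converse for the unconstrained minimization of functions whose gradients have a given Lipschitz constant. The algorithms are closed point-to-set mappings with finite memory, invariant under translation and scaling, with steps bounded by a multiple of the current residual. They may be nonlinear and non-monotonic.

For orthogonally invariant algorithms in Hilbert space, we show that two properties are equivalent. The first is that values converge and residuals tend to zero on every objective bounded below, even under restarts of summable size. The second is that one explicit two-parameter merit function stays above the infimum of the objective and decreases by a quadratic forcing function. In $\mathbb R^n$ we characterize the second property in terms of runs without restarts. These qualitative hypotheses therefore imply an $O(\varepsilon^{-2})$ iteration bound, convergence to any accumulation point at which the Łojasiewicz inequality holds, and, for semialgebraic algorithms, a convergence proof that can be found mechanically.

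## Contents

1. Introduction
2. Closed Algorithms and the Forcing Property
3. The Converse Theorem
4. Methods Subject to Restarts
5. Consequences of the Forcing Property
6. Conclusions

References

Appendix

## 1. Introduction

The convergence theories of Zangwill [22] and Polak [16] begin with a function that the algorithm decreases. Meyer [13] showed that, once such a function $\Psi$ is given, the hypotheses on the point-to-set mapping can be exchanged for an inequality $\Psi_i-\Psi_{i+1}\ge\delta_i$, where the "forcing function" $\delta$ measures non-optimality. A quadratic form of this inequality underlies most later complexity bounds, as well as the theorems on convergence of the whole sequence of iterates [1], [2]. For a method that does not decrease the objective, however, $\Psi$ has to be invented. It can be sought by computer within a prescribed family [19], [20], but an unsuccessful search says nothing about convergence [10]. This leaves the question of whether a convergent algorithm must have a forcing function.

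We answer this question for closed, scale-invariant algorithms with finite memory and steps bounded by the residual (hypotheses (A1)–(A4) below). Convergence alone is not enough, and Theorem 3.3 identifies the only further obstruction. For orthogonally invariant algorithms in Hilbert space, Theorem 4.2 shows that convergence which survives summable restarts is both necessary and sufficient.

The merit function can always be taken to be a moving average of objective values plus a linearly weighted average of squared residuals. The forcing function can always be taken to be quadratic. Thus hypotheses that contain no rate, and no uniformity over objectives, yield a uniform rate. The closest earlier converses known to us concern a single dynamical system or a method with constant linear coefficients. They are discussed in the Appendix.

Throughout, $E$ is $\mathbb R^n$ or the real Hilbert space $\ell^2$, and $\mathcal F$ is the set of differentiable $\phi:E\to\mathbb R$ with 1-Lipschitz gradient. (The value 1 is a normalization.) All objectives belong to $\mathcal F$, and none is assumed convex. We write $t^+=\max\{t,0\}$.

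## 2. Closed Algorithms and the Forcing Property

Fix integers $m\ge1$, $l\ge0$ and a compact metric space $\Theta$. A *state* is an element
$$s=(y^1,\dots,y^m,z,\theta)\in E^m\times\mathbb R^l\times\Theta .$$
The point $x=y^1$ is the iterate. The other stored points may be earlier iterates or trial points. The vector $z$ holds parameters that scale like lengths, and $\theta$ holds dimensionless parameters and counters. The *residual* $r(s)\ge0$ is defined by

(2.1) $\quad r(s)^2=\|\nabla\phi(x)\|^2+\sum_j\|y^j-x\|^2+\|z\|^2 .$

The *record* of a pair of states $(s,s')$ consists of $z,z',\theta,\theta'$ and the triples
$$(y-x,\ \phi(y)-\phi(x),\ \nabla\phi(y)),$$
where $y$ ranges over the $2m$ points of $s$ and $s'$. An *algorithm* is a set $R$ of admissible records. For each objective it determines the point-to-set mapping
$$T_\phi(s)=\{s'\mid\text{the record of }(s,s')\text{ is in }R\}.$$
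The following hypotheses are part of the definition.

**(A1)** $R$ is closed.

**(A2)** For each $\lambda>0$, $R$ is unchanged when all vectors, including $z$ and $z'$, are multiplied by $\lambda$ and all value differences by $\lambda^2$.

**(A3)** There is a constant $K_0$ such that, on $R$, $\|z'\|\le K_0r(s)$ and $\|y-x\|\le K_0r(s)$ for each point $y$ of $s'$. Also, $s\in T_\phi(s)$ whenever $r(s)=0$.

**(A4)** If $E=\ell^2$, then $R$ is invariant under orthogonal transformations of $E$.

Hypothesis (A2) says that the algorithm treats $\phi$ and $\lambda^2\phi(\cdot/\lambda)$ alike. Hypothesis (A3) is a linear form of the distance majorant of [13].

**Example 1.** These hypotheses admit momentum methods with adaptive resets, gradient methods with bounded relative errors, and Barzilai–Borwein, conjugate gradient and limited-memory updates whose coefficients are confined to compact sets. Monotonic or non-monotonic backtracking over a compact range of step-lengths is included by counting each trial as an iteration. To obtain (A1), one allows both outcomes of a test when it holds with equality. Membership in the class does not by itself imply convergence. □

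A *run* is a sequence of states with $s_{i+1}\in T_\phi(s_i)$ for one $\phi\in\mathcal F$. It may be finite, infinite ($i\ge0$), or two-sided ($i\in\mathbb Z$), and it may start at any state. We write
$$\phi_i=\phi(x_i),\qquad r_i=r(s_i),\qquad w_i=r_i^2,\qquad d_i=\phi_{i+1}-\phi_i .$$
By (A3) and the Lipschitz condition there is an integer $K\ge1$, depending only on $K_0$ and $m$, such that

(2.2) $\quad w_{i+1}\le Kw_i,\qquad |d_i|\le Kw_i,\qquad \|x_{i+1}-x_i\|\le Kr_i .$

Given an integer $N\ge1$ and $\gamma>0$, define

(2.3) $\quad\displaystyle \Psi_i=\frac1N\sum_{j=0}^{N-1}\Big[\phi_{i+j}+\gamma\Big(\frac N2-j\Big)w_{i+j}\Big],\qquad \delta_i=\frac\gamma N\sum_{j=0}^{N-1}w_{i+j}.$

The algorithm has the *forcing property* if there are $N$ and $\gamma$, independent of $\phi$, such that

(2.4) $\quad\Psi_i-\Psi_{i+1}\ge\delta_i$ on every run, whenever both sides are defined, and

(2.5) $\quad\Psi_i\ge\inf\phi$ on every infinite run.

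Both $\Psi_i$ and $\delta_i$ are continuous functions of the composite variable $(s_i,\dots,s_{i+N-1})$, so (2.4) is the basic hypothesis of [13]. From (2.2), with $\Lambda_0=(1+\gamma)NK^N$, we have

(2.6) $\quad|\Psi_i-\phi_i|\le\Lambda_0w_i,\qquad\delta_i\ge(\gamma/N)\,w_i .$

We will need to construct objectives from prescribed data. A *jet* is a triple $P=(y,f,g)\in E\times\mathbb R\times E$. For two jets put
$$S(P,P')=\tfrac14\|y'-y\|^2-\tfrac14\|g'-g\|^2+\tfrac12\langle g+g',y'-y\rangle-(f'-f).$$

**Lemma 2.1:** A family of jets has the form $(y,\phi(y),\nabla\phi(y))$ for some $\phi\in\mathcal F$ if and only if $S\ge0$ on all ordered pairs from the family. In that case $\phi$ can be chosen with $\inf\phi\ge\inf_P(f-\frac12\|g\|^2)$.

**Proof:** The equivalence is the theorem of Wells [21]; see [3, Proposition 3.2 and Theorem 3.4]. By the latter theorem, one may take $\phi+\frac12\|\cdot\|^2$ to be the convex envelope of
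$$\tfrac12\|\cdot\|^2+\inf_P\{f+\langle g,\cdot-y\rangle+\tfrac12\|\cdot-y\|^2\}.$$
The expression in braces is at least $f-\frac12\|g\|^2$, which gives the lower bound. (For finite families this bound appears in [8].) □

**Lemma 2.2:** Let $I$ be an interval of integers containing 0. Consider a sequence of runs, with possibly different objectives, such that for each $i\in I$ the residual $r_i$ is eventually defined and is bounded along the sequence. After translations, addition of constants to the objectives and, in $\ell^2$, orthogonal transformations, a subsequence converges to a run indexed by $I$. Here convergence means convergence of each state and of the jets at its points.

**Proof:** Normalize so that $x_0=0$ and $\phi_0=0$. By (2.1) and (2.2), each of the countably many points, gradients and scalars is bounded along the sequence. In $\ell^2$, enumerate the vectors and apply orthogonal transformations so that, for each $k$, the $k$th vector eventually lies in the span of the first $k$ basis vectors. In either space a diagonal subsequence now converges. The limiting jets satisfy $S\ge0$, so they come from some $\phi\in\mathcal F$. The limiting records lie in $R$ by (A1). □

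Table 1 lists the results of the next two sections. Its terms are defined there.

**Table 1**

| Setting, under (A1)–(A4) | Qualitative property | Relation to the forcing property |
|---|---|---|
| $\mathbb R^n$ or $\ell^2$ | Convergent, with no uphill connection | Equivalent |
| $\mathbb R^n$ or $\ell^2$ | Monotonic, and always $r_i\to0$ or $\phi_i\to-\infty$ | Sufficient |
| $\ell^2$ | Stable under summable restarts | Equivalent |
| $\mathbb R^n$ | Has an extension to $\mathbb R^{n+1}$ stable under square-summable restarts | Sufficient |

## 3. The Converse Theorem

An algorithm will be called *convergent* if every infinite run satisfies one of the following:

(3.1) $\quad r_i\to0$; or

(3.2) $\quad\phi$ is unbounded below, and $\phi_i-\Lambda w_i\to-\infty$ for some $\Lambda\ge0$.

With $\Lambda=0$ this is the usual alternative for gradient methods (see [6]). Allowing a positive $\Lambda$, which may depend on the run, only weakens the requirement.

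An *uphill connection* is a two-sided run with
$$0<\sum_iw_i<\infty\qquad\text{and}\qquad\sum_id_i\ge0 .$$
Such a run emerges from rest and returns to rest at a level no lower than the one it left.

Our aim is an inequality that holds uniformly over all finite runs. A direct compactness argument meets a difficulty: a long run may spread $\sum w_i$ over many scales, while a rescaled limit retains only one. We therefore center the run at a random index, chosen with probability proportional to $w_i$. The first lemma describes the resulting limit.

The *trace* of a run is the sequence $\xi=(w_i,d_i)_i$. If $w_k>0$, let
$$\sigma_k\xi=(w_{i+k}/w_k,\ d_{i+k}/w_k)_i .$$
By (A2) this is again the trace of a run. A product $w_k\,h(\sigma_k\xi)$ is read as 0 when $w_k=0$.

**Lemma 3.1:** Suppose that there are no constants $\gamma,C>0$ for which every finite run $s_p,\dots,s_q$ satisfies

(3.3) $\quad\displaystyle\phi_q-\phi_p+2\gamma\sum_{i=p}^qw_i\le C(w_p+w_q).$

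Then there is a probability measure $\mu$, supported on traces of two-sided runs with $w_0=1$, such that $\int d_0\,d\mu\ge0$ and

(3.4) $\quad\displaystyle\int w_k\,h(\sigma_k\xi)\,d\mu=\int h\,d\mu\qquad$ for all $k\ge0$ and all Borel $h\ge0$.

**Proof:** For each $\nu$ choose a run $s_0,\dots,s_q$ that violates (3.3) with $2\gamma=1/\nu$ and $C=\nu$. We mostly suppress the dependence on $\nu$. Put $W=\sum_0^qw_i$. Then $W>0$, and $\phi_q-\phi_0\le KW$ gives

(3.5) $\quad(w_0+w_q)/W<(K+1)/\nu,\qquad(\phi_q-\phi_0)/W>-1/\nu .$

Extend the trace by zeros to a two-sided sequence $\xi^\nu$. Let $\mu_\nu$ put mass $w_k/W$ at $\sigma_k\xi^\nu$, for each $k$ with $w_k>0$. These measures live on the closed set
$$\Xi=\{\xi\mid w_0=1,\ \ |d_i|\le Kw_i\ (i\in\mathbb Z),\ \ w_{i+1}\le Kw_i\ (i\ge0)\},$$
with the product topology. For every $i$ we have $\int w_i\,d\mu_\nu\le1$, so the measures are tight. Pass to a subsequence converging weakly to $\mu$.

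The function $d_0$ is bounded and continuous on $\Xi$, and $\int d_0\,d\mu_\nu=(\phi_q-\phi_0)/W$. Hence $\int d_0\,d\mu\ge0$.

If $h$ is bounded and continuous on $\Xi$, then so is $w_1h(\sigma_1\xi)$. Their integrals against $\mu_\nu$ differ only by the contribution of the index $k=0$, whose mass tends to zero by (3.5). This proves (3.4) for $k=1$, first for continuous $h$ and then for Borel $h$. Iteration gives all $k\ge0$.

It remains to identify the support. Choose integers $L=L_\nu\to\infty$ so slowly that
$$(LK^Lw_0+L^2w_q)/W\to0 .$$
Discard the indices $k<L$, and also the indices $k>q-L$ with $w_k<Lw_q$. By (2.2), the discarded mass tends to zero. Thus each $\xi$ in the support of $\mu$ is a limit of sequences $\sigma_{k_\nu}\xi^\nu$ in which $k_\nu$ has not been discarded. In particular $k_\nu\to\infty$.

If $q-k_\nu\to\infty$ along a subsequence, Lemma 2.2 gives a two-sided run with trace $\xi$. Otherwise we may assume that $q-k_\nu$ equals a constant $t$, and then $w_q/w_{k_\nu}\le1/L$ for large $\nu$. Lemma 2.2 gives a run indexed by $i\le t$ with $r_t=0$. Repeating its last state gives a two-sided run with trace $\xi$. □

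Identity (3.4) has the form of the time-change formula of Basrak and Segers [4]. We use it as a mass transport principle, in the manner of [5].

Let $F(\xi;i,j)\ge0$ be a Borel function, regarded as an amount that index $i$ sends to index $j$. Suppose that it is positively homogeneous of degree one in $\xi$, is unchanged when $\xi$ and both indices are shifted together, and vanishes unless $w_i,w_j>0$. Apply (3.4) to $F(\xi;-k,0)$ and $F(\xi;0,-k)$, and sum over $k$. This gives

(3.6) $\quad\displaystyle\int\sum_jF(\xi;0,j)\,d\mu=\int\sum_jF(\xi;j,0)\,d\mu .$

In words, index 0 sends as much as it receives, on average. The same holds for signed $F$ when the left side is finite for $|F|$.

**Lemma 3.2:** Let the algorithm be convergent and have no uphill connection. Let $\mu$ be a probability measure that is supported on traces of two-sided runs with $w_0=1$ and satisfies (3.4). Then $\int d_0\,d\mu<0$.

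**Proof:** Convergence divides the traces into the following Borel classes, each invariant under shifts and scaling.

- $X$: $\ \sum w_i<\infty$.
- $Y$: $\ \sum w_i=\infty$, and $w_i\to0$ as $i\to+\infty$.
- $Z_\Lambda$, for $\Lambda=0,1,2,\dots$: $\ w_i\not\to0$ as $i\to+\infty$, and $\Lambda$ is the least non-negative integer with $\phi_i-\Lambda w_i\to-\infty$.

Here $\phi_i$ is determined by the trace up to an additive constant. Each transport below is zero outside the set being considered. Call $i$ a *peak* of a real sequence $u$ if $u_i>u_j$ for all $j>i$.

*Step 1.* Consider an invariant Borel set on which $\sum w_i=\infty$. Suppose that a Borel rule, compatible with shifts and scaling, selects on this set an index $\tau$ with $w_\tau>0$. We claim that the set is null. Let each $i$ send $w_i$ to $\tau$. The left side of (3.6) is the measure of the set. The right side is either 0 or $\infty$, so both are 0.

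*Step 2: $Y$ is null.* On $Y$ the last maximizer of $w_i$ over $i\ge0$ is a peak of $w$. By Step 1 there is almost surely no first peak.

Let each peak $i$ send $w_i$ to the preceding peak. If 0 is a peak, it sends 1 and receives less than 1. Otherwise it sends and receives nothing. By (3.6), 0 is almost surely not a peak.

Now let each $i$ with $w_i>0$ send $w_i$ to the first peak $j\ge i$. Index 0 sends 1 and almost surely receives nothing. Hence $\mu(Y)=0$.

*Step 3: division into blocks.* On $Z_\Lambda$ put
$$u_i=\phi_i-\Lambda w_i,\qquad b_i=u_{i+1}-u_i .$$
All $w_i$ are positive by (2.2), and $\sum w_i=\infty$. Since $u_i\to-\infty$, the peaks of $u$ are unbounded above. By Step 1 they are almost surely unbounded below. Consecutive peaks $p<p'$ therefore divide $\mathbb Z$ into finite blocks $[p,p')$, and the sum of $b_i$ over each block is $u_{p'}-u_p<0$.

On $X$ put $b_i=d_i$ and regard $\mathbb Z$ as a single block. Its sum is negative because there is no uphill connection.

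*Step 4: averaging over blocks.* Fix one of the classes $X$, $Z_\Lambda$. On it, $|b_i|$ is at most a constant times $w_i$. For $i,j$ in the same block $B$, let $i$ send to $j$ the signed amount
$$b_iw_j\Big/\sum_{k\in B}w_k .$$
The absolute amounts sent by 0 add up to $|b_0|$, which is bounded, so (3.6) applies. Index 0 sends $b_0$. It receives $\sum_Bb_i/\sum_Bw_i<0$, where $B$ is its own block. Thus the integral of $b_0$ over the class is negative unless the class is null.

Finally, (3.4) with $h$ the indicator of $Z_\Lambda$ gives $\int_{Z_\Lambda}(w_1-w_0)\,d\mu=0$. So $b_0$ and $d_0$ have the same integral over each class. Summing over the classes proves the lemma. □

**Theorem 3.3:** For an algorithm satisfying (A1)–(A4), in $\mathbb R^n$ or $\ell^2$, the following are equivalent:

(a) it is convergent and has no uphill connection;

(b) it has the forcing property.

When they hold, (3.3) holds on all finite runs for some $\gamma,C>0$.

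**Proof:** Assume (a). Lemmas 3.1 and 3.2 give (3.3). Direct calculation from (2.3) shows that

(3.7) $\quad\displaystyle N(\Psi_{i+1}-\Psi_i+\delta_i)=\phi_{i+N}-\phi_i+2\gamma\sum_{j=0}^Nw_{i+j}-\gamma\Big(1+\frac N2\Big)(w_i+w_{i+N}).$

Hence (2.4) holds for every $N\ge2C/\gamma$. If $\phi$ is bounded below, then $w_i\to0$ on every infinite run, so $\Psi_i-\phi_i\to0$ by (2.6). Since $\Psi_i$ is non-increasing, (2.5) follows.

Assume (b), and consider an infinite run. If $\Psi_i$ is bounded below, then $\sum\delta_i<\infty$ and (3.1) holds. Otherwise $\phi$ is unbounded below by (2.5), and $\phi_i-\Lambda_0w_i\le\Psi_i\to-\infty$. This is (3.2).

On a two-sided run with $0<\sum w_i<\infty$, we have $\Psi_i-\phi_i\to0$ at both ends. Therefore $\sum d_i\le-\sum\delta_i<0$, and the run is not an uphill connection. □

The next result applies the theorem to the settings of the classical theories. Part (b) says that an arbitrarily weak forcing function, in the sense of Ortega and Rheinboldt [14], can be replaced by a quadratic one.

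**Corollary 3.4:** Under (A1)–(A4), each of the following implies the forcing property.

(a) Every run has $\phi_{i+1}\le\phi_i$, and every infinite run has $r_i\to0$ or $\phi_i\to-\infty$.

(b) For each $\phi$ there are real-valued functions $V\ge0$ of the state and $\rho\ge0$ of the residual, both allowed to depend on $\phi$, such that $r(s)\to0$ implies $V(s)\to0$, $\rho(t_k)\to0$ implies $t_k\to0$, and
$$\phi(x)+V(s)-\phi(x')-V(s')\ge\rho(r(s))\qquad\text{for }s'\in T_\phi(s).$$

**Proof:** In both cases the algorithm is convergent, with $\Lambda=0$. In case (b), a two-sided run with $0<\sum w_i<\infty$ has $\sum d_i\le-\sum\rho(r_i)<0$.

In case (a), $\phi_i$ would be constant on an uphill connection. Number the connection so that $w_0>0$. Then $w_i>0$ for $i\le0$, and there are indices $p\to-\infty$ with $w_p=\min_{p\le i\le0}w_i$. Center the run at $p$, rescale so that $w_p=1$, and apply Lemma 2.2. The result is an infinite run with $\phi_i$ constant and $w_i\ge1$, contrary to hypothesis. □

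## 4. Methods Subject to Restarts

Theorem 3.3 refers to two-sided runs and to objectives that are unbounded below. We now replace both by a stability condition on objectives that are bounded below.

A *restarted run* is an infinite sequence of states such that $s_{i+1}\in T_\phi(s_i)$ for one $\phi$, except when $i$ belongs to a set $J$. The size of the restart at $i\in J$ is
$$e_i=r_i+r_{i+1}+\|x_{i+1}-x_i\| .$$
A small restart thus replaces a nearly stationary state by another one nearby, and may reset $\theta$.

For $a=1$ or $2$, an algorithm is *$a$-stable* if $\phi_i$ has a finite limit and $r_i\to0$ on every restarted run for which $\phi$ is bounded below and $\sum_Je_i^a<\infty$. Every 2-stable algorithm is 1-stable.

If $\Theta$ is a single point and every state has a successor, then by (A3) a restart is an error of size $O(e_i)$ in the stored data. In that case, convergence of values and residuals under summable errors implies 1-stability.

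An algorithm $R'$ in $\mathbb R^{n+1}$ *extends* an algorithm $R$ in $\mathbb R^n$ if $R\subseteq R'$ when $\mathbb R^n$ is identified with $\mathbb R^n\times\{0\}$. This holds for gradient methods given by the same inner-product formulas in every dimension.

**Lemma 4.1:** Suppose that $E=\ell^2$ and the algorithm is 1-stable, or that $E=\mathbb R^n$ and it has a 2-stable extension to $\mathbb R^{n+1}$. Then there is a constant $C_0$ such that every finite run $s_p,\dots,s_q$ satisfies

(4.1) $\quad\max_iw_i+\max_i\phi_i-\min_i\phi_i\le C_0\,[\,w_p+w_q+(\phi_p-\phi_q)^+\,].$

**Proof:** Suppose not. By scaling, for each $j\ge1$ there is a finite run, called piece $j$, for which the left side of (4.1) equals 1 and
$$r_p\le4^{-j},\qquad r_q\le4^{-j},\qquad\phi_p-\phi_q\le4^{-j}.$$
We will join the pieces into one restarted run for a single objective.

Adjoin to the jets of piece $j$ the two *end jets* $A_j=(x_p,\phi_p,0)$ and $B_j=(x_q,\phi_q,0)$. Put $h_j=8\cdot2^{-j}$. We claim that on this enlarged family

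(4.2) $\quad S\ge-16\cdot4^{-j}=-h_j^2/4 .$

Its gradients have norm at most 2, and its values differ by at most 4. Two jets at distance $D\ge12$ therefore have $S\ge D^2/4-2D-8\ge0$. For $D\le12$, replacing a gradient of norm at most $4^{-j}$ by zero changes $S$ by at most $8\cdot4^{-j}$. At most two replacements are made, and the original jets satisfy $S\ge0$. This proves (4.2).

*The construction in $\ell^2$.* The gradients and point differences of a piece span a finite-dimensional subspace. By (A4) we may make these subspaces mutually orthogonal, and choose orthonormal vectors $v_j$ orthogonal to all of them. Translate the pieces, in position and value, so that $A_{j+1}$ has the same value as $B_j$ and is displaced from it by $(h_j+h_{j+1})v_j$. Then
$$S(B_j,A_{j+1})=S(A_{j+1},B_j)\ge(h_j^2+h_{j+1}^2)/4 .$$
If $P$ belongs to piece $j$ and $P'$ to piece $k>j$, orthogonality gives
$$S(P,P')=S(P,B_j)+S(B_j,A_{j+1})+S(A_{j+1},B_{j+1})+\dots+S(A_k,P').$$
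This sum is non-negative by (4.2), and so is the corresponding sum for $S(P',P)$. After the end jets are discarded, Lemma 2.1 supplies a common objective for all the pieces. Taken in order, they form a restarted run with $\sum e_i<\infty$.

*The construction in $\mathbb R^{n+1}$.* Translate the pieces in $\mathbb R^n$, and in value, so that $A_{j+1}=B_j$. Place piece $j$ at height $t_j$ in the new coordinate. Add *bridge* $j$, consisting of copies of $B_j$ at all heights in $[t_j+h_j,\ t_{j+1}-h_{j+1}]$. All gradients have last component zero, so a height difference $t$ adds $t^2/4$ to $S$.

We have $S\ge0$ within each piece and each bridge. By (4.2), $S\ge0$ also holds between any two of bridge $j-1$, piece $j$ and bridge $j$. In each remaining pair, one jet belongs to piece $k$ or bridge $k$, and the other has height at most $t_{k-1}$. For a given $k$ these pairs involve only finitely many jets over $\mathbb R^n$. Choosing the differences $t_k-t_{k-1}$ sufficiently large therefore makes $S\ge0$ throughout, and Lemma 2.1 applies.

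Cross bridge $j$ by finitely many restarts, through states whose points coincide and which have $z=0$. These states have zero residual. The moves between them can be made so short that their squares sum to at most $2^{-j}$. The restarts onto and off the bridge have size $O(2^{-j})$. We obtain a restarted run of the extension with $\sum e_i^2<\infty$.

In both constructions the value falls by at most $4^{-j}$ from $A_j$ to $A_{j+1}$. Hence $f-\frac12\|g\|^2$ is bounded below on the jets, and the objective can be chosen bounded below. Stability now makes $\phi_i$ converge and $w_i$ tend to zero. This is impossible, because the left side of (4.1) equals 1 on every piece. □

**Theorem 4.2:** Let all algorithms satisfy (A1)–(A4).

(a) An algorithm with the forcing property is 2-stable.

(b) In $\ell^2$, the forcing property, 1-stability and 2-stability are equivalent.

(c) An algorithm in $\mathbb R^n$ with a 2-stable extension to $\mathbb R^{n+1}$ has the forcing property.

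**Proof:** For (a), let $\phi$ be bounded below and $\sum_Je_i^2<\infty$. At a restart, $|d_i|\le e_i^2$. If $J$ is finite, (2.4) and (2.5) give $\sum w_i<\infty$. If $J$ is infinite, sum (3.3) over the segments between restarts. For $q\in J$ this gives
$$\phi_q-\phi_0+2\gamma\sum_{i\le q}w_i\le Cw_0+(C+1)\sum_Je_i^2,$$
so again $\sum w_i<\infty$. In both cases $\sum|d_i|<\infty$, which proves (a).

For (b) and (c), it suffices to derive condition (a) of Theorem 3.3 from the hypotheses of Lemma 4.1. Taking $J$ empty shows that $r_i\to0$ whenever $\phi$ is bounded below. (In case (c), extend $\phi$ independently of the new coordinate.) Applying (4.1) on $[-q,q]$ and letting $q\to\infty$ excludes uphill connections.

Now consider an infinite run for an arbitrary $\phi$, and suppose that $\phi_q-(C_0+1)w_q$ does not tend to $-\infty$. Then it is at least some constant $-c$ for infinitely many $q$. Inequality (4.1) implies $\phi_q-\phi_0\le C_0(w_0+w_q)$. For these $q$, therefore,
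$$w_q\le c+\phi_0+C_0w_0,\qquad\phi_q\ge-c .$$
Applying (4.1) on $[0,q]$ for these $q$ shows that the whole sequences $w_i$ and $\phi_i$ are bounded. By Lemma 2.1, the jets of the run also belong to an objective that is bounded below. Hence $r_i\to0$, and the algorithm is convergent. □

## 5. Consequences of the Forcing Property

The qualitative conditions in Table 1 now yield the usual quantitative conclusions. The argument for part (b) below is that of [1] and [2]. The difference is that sufficient decrease has been derived rather than assumed.

**Theorem 5.1:** Let an algorithm satisfy (A1)–(A4) and one of the conditions in Table 1. Consider an infinite run for an objective that is bounded below.

(a) There is a constant $C_1$, depending only on the algorithm, such that

(5.1) $\quad\sum_iw_i\le C_1(\phi_0-\inf\phi+w_0).$

In particular, $\|\nabla\phi(x_i)\|>\varepsilon$ for at most $C_1(\phi_0-\inf\phi+w_0)\,\varepsilon^{-2}$ indices.

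(b) Let $\bar x$ be an accumulation point of $\{x_i\}$. Suppose that $|\phi(x)-\phi(\bar x)|^\kappa\le c\|\nabla\phi(x)\|$ near $\bar x$, for some $c>0$ and $\kappa\in[\frac12,1)$. Then $\sum\|x_{i+1}-x_i\|<\infty$ and $x_i\to\bar x$.

(c) If $\phi-\inf\phi\le c\|\nabla\phi\|^2$ on $E$, then $r_i\to0$ at a geometric rate.

**Proof:** The algorithm has the forcing property. Summing (2.4), and using (2.5) and (2.6), gives (a).

In case (c), $0\le\Psi_i-\inf\phi\le(c+\Lambda_0)w_i$. By (2.4) this quantity decreases geometrically, and it is at least $(\gamma/N)w_i$.

For (b), let $\phi(\bar x)=0$, so that $\Psi_i$ decreases to 0. If some $\Psi_i=0$, then $w_i=0$ and the iterates are eventually constant. Otherwise, let the assumed inequality hold within distance $\eta$ of $\bar x$. Whenever $\|x_i-\bar x\|<\eta$ and $r_i\le1$, we have
$$\Psi_i^\kappa\le|\phi_i|^\kappa+(\Lambda_0w_i)^\kappa\le(c+\Lambda_0^\kappa)r_i .$$
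By concavity, there is then a constant $c'>0$ with
$$\Psi_i^{1-\kappa}-\Psi_{i+1}^{1-\kappa}\ge(1-\kappa)\Psi_i^{-\kappa}\delta_i\ge c'r_i .$$
Choose $p$ such that $r_i\le1$ for $i\ge p$ and $\|x_p-\bar x\|+K\Psi_p^{1-\kappa}/c'<\eta$. By (2.2) and induction, all later iterates stay within distance $\eta$ of $\bar x$. Hence $\sum r_i<\infty$, and (2.2) completes the proof. □

For methods that learn about $\phi$ by evaluating it and its derivatives, the order $\varepsilon^{-2}$ is the best possible among bounds independent of dimension [7]. The inequality in (b) is the Łojasiewicz inequality, which holds at every point for real-analytic objectives on $\mathbb R^n$.

We finally show that these properties of infinite runs can always be verified on runs of bounded length.

**Theorem 5.2:** An algorithm satisfying (A1)–(A4) has the forcing property if and only if there are positive integers $N,N'$ and a rational $\gamma>0$ such that:

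(i) every run $s_0,\dots,s_N$ satisfies $\Psi_0-\Psi_1\ge\delta_0$; and

(ii) no run $s_0,\dots,s_{N'}$ has $w_0=1$, all $w_i\ge1$, and $\phi(y)-\frac12\|\nabla\phi(y)\|^2\ge\phi_0-\Lambda_0$ at all its stored points $y$.

**Proof:** Assume the forcing property. Inequality (3.3) remains true when $\gamma$ is decreased to a positive rational, and (3.7) then gives (i). If (ii) failed for every $N'$, Lemmas 2.2 and 2.1 would give an infinite run with $w_i\ge1$ for an objective bounded below. This contradicts convergence.

Conversely, (i) is (2.4). Suppose that (2.5) fails, so that $\Psi_k<\inf\phi$ on some infinite run. By (2.6), $w_i$ cannot tend to zero. Hence $\Psi_i\to-\infty$, and (2.6) now gives $w_i\to\infty$. Choose $p\ge k$ with $w_p=\min_{i\ge p}w_i$; this minimum is positive by (2.2). For every $y$,
$$\phi(y)-\tfrac12\|\nabla\phi(y)\|^2\ge\phi(y-\nabla\phi(y))\ge\inf\phi>\Psi_p\ge\phi_p-\Lambda_0w_p .$$
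After rescaling, the run starting at $p$ violates (ii). □

Suppose that $R$ and $\Theta$ are semialgebraic with rational coefficients, and that $K$ is given. In $\ell^2$, this is to mean that $R$ is described semialgebraically in terms of scalars and inner products. By Lemma 2.1, conditions (i) and (ii) are then sentences about finitely many real numbers, which Tarski's procedure [18] decides. A search through all $(N,N',\gamma)$ therefore halts exactly when the forcing property holds. In $\ell^2$ it halts exactly when the algorithm is 1-stable.

## 6. Conclusions

For algorithms in Hilbert space satisfying (A1)–(A4), the forcing function approach can establish every instance of convergence under summable restarts, and the two-parameter family (2.3) suffices. In a fixed finite dimension, that family covers exactly the convergent algorithms without uphill connections. In both settings the qualitative property brings with it an $O(\varepsilon^{-2})$ bound and a finite certificate.

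The proof gives no a priori estimate of $N$ or $\gamma$, and in $\mathbb R^n$ they may depend on $n$. Constrained problems, unbounded memory and prescribed diminishing step-lengths are not covered.

## Appendix

### The Role of the Hypotheses

Convergence alone implies no complexity bound of any prescribed order, even under (A1)–(A4). In the examples below, $E=\mathbb R$, $m=1$, $l=0$, and states with zero residual may be repeated.

**Example 2.** Let $\Theta=\{0,1,\dots,\infty\}^3$, with $\theta=(k,b,t)$ and $\infty-1=\infty$. Let $\beta$ be any increasing positive integer function, with $\beta(\infty)=\infty$. Allow two kinds of step:

- a gradient step $x'=x-\phi'(x)$, with $\theta'=(k,b,(t-1)^+)$;
- if $t=0$ and $1\le b\le\beta(k)$, a long step $x'=x-\lambda\phi'(x)$, $\lambda\in[3,4]$, with $\theta'=(k,b-1,k)$.

Hypotheses (A1)–(A4) hold. A run contains at most $\beta(k)$ long steps if $k$ is finite, and at most one if $k=\infty$. Each gradient step decreases $\phi$ by at least $w_i/2$, so the algorithm is convergent.

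Let $\phi$ have period 4, with $\phi'(x)=-x$ on $[-1,1]$ and $\phi'(x)=x-2$ on $[1,3]$. Start at $x_0=2^{-k}$ with $\theta=(k,\beta(k),k)$. After $k$ gradient steps the iterate is 1, and a long step takes it to $4+2^{-k}$. This can be done $\beta(k)$ times. Thus $|\phi'(x_i)|\ge2^{-k}$ for $(k+1)\beta(k)$ iterations, although $\phi$ is fixed and bounded.

The same rule and example work in $\ell^2$, with $\phi$ depending on one coordinate. So neither the condition on connections in Theorem 3.3 nor the restarts in Theorem 4.2 can be omitted. □

**Example 3.** The iteration $x'=x-\min\{1,|\phi'(x)|\}\,\phi'(x)$ fails only (A2). The iteration $x'=x-\theta\phi'(x)$, $\theta'=\theta$, admitted for $0<\theta\le1$ with $\Theta=[0,1]$, fails only (A1). Both are convergent and decrease $\phi$ strictly at non-stationary points, so neither has an uphill connection. For $\phi(x)=x^2/2$ and $0<x_0<1$, they give
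$$\sum w_i=x_0\qquad\text{and}\qquad\sum w_i=x_0^2/(2\theta-\theta^2),$$
respectively. Neither satisfies (5.1). □

### A Comparison with Other Converse Theorems

Meyer [13, Theorem 3.3] constructs a forcing function from a point-to-set mapping that is already monotonic with respect to a given function. In Theorems 3.3 and 4.2 above, no such function is given.

The converse Lyapunov theorems of [9] and [11] start from a single system satisfying a uniform stability estimate. Here the stationary set may contain repelling points, no uniform estimate is assumed, and one formula serves all objectives. Summing over a window, as in (2.3), is a familiar device from [9]. Obtaining a uniform inequality from limits of empirical measures is also familiar [17]; here the measures must be weighted by the residual and need not be invariant.

For methods with constant linear coefficients, [19] and [20] characterize the existence of a quadratic Lyapunov function of a prescribed form. Kharitenko and Scherer [12] prove that the O'Shea–Zames–Falb test is necessary for a gain bound that is uniform over slope-restricted nonlinearities and over dimensions. Pasechnyuk-Vilensky and Takáč [15] give an exact spectral criterion for uniform exponential convergence of the heavy-ball method on smooth strongly convex functions. These results use the linearity of the method. The theorems above allow nonlinear and set-valued rules, including rules that branch on function values, and obtain uniformity as a conclusion.
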